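\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\diag}{\text{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Large determinants of skew perturbations of the\\
identity matrix in orders $1$ and $2$ mod $4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E$ be a real skew-symmetric matrix of order $n$ with $|e_{ij}|\le\ve$.
We consider how large $\det(I-E)$ can be in orders that admit no skew-Hadamard
matrix. For $n\equiv2\pmod4$ the argument of Ehlich and Wojtas gives
\[\det(I-E)\le(1+(2n-3)\ve^2)\,(1+(n-3)\ve^2)^{(n-2)/2}.\]
Equality is known for only finitely many $n$. We show that, for infinitely
many $n$, one sign pattern attains this bound to within a factor
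$1-O(n^{-1/10})$, for all $\ve>0$ simultaneously. Along these orders, this
determines asymptotically the maximal determinants of skew-type
$\{\pm1\}$-matrices and of Seidel matrices of tournaments.

For infinitely many $n\equiv1\pmod4$ and all sufficiently small $\ve$, the same
construction gives a larger determinant than skew-symmetric bordering of a
skew-Hadamard matrix. It also disproves a conjecture of Belkouche,
Boussa\"iri, Lakhlifi and Zaidi on the maximum number of diamonds in a
tournament.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $E\in\R^{n\times n}$ has zero diagonal and $|e_{ij}|\le\ve$.
Brent, Osborn and Smith~\cite{BOS} showed that
\begin{equation}\label{eq:BOS}
\det(I-E)\le(1+(n-1)\ve^2)^{n/2},
\end{equation}
and that this is sharp for all $\ve$ precisely when a skew-Hadamard matrix of
order $n$ exists. They also found the best-possible bounds for $n\le6$, and
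suggested that the answer depends on $n\bmod4$. For small $\ve$ their extremal
matrices have $E=\ve S$, where $S$ is a \emph{Seidel matrix}. By this we mean a
skew-symmetric matrix with off-diagonal entries $\pm1$, which records the
results of a tournament.

We first recall what is known in the two congruence classes treated here.
For $n\equiv2\pmod4$, define
\[\Phi_n(\ve):=(1+(2n-3)\ve^2)\,(1+(n-3)\ve^2)^{(n-2)/2}.\]
Lin and Cameron~\cite{Cameron} asked for the maxima of $\det(I+S)$ and
$\det(S)$ over Seidel matrices of such orders (the problem of ``hot'' and
``cold'' matrices). The known upper bounds are
\begin{equation}\label{eq:EW}
\det(I+S)\le(2n-2)(n-2)^{(n-2)/2},\qquad
\det(S)\le(2n-3)(n-3)^{(n-2)/2}.
\end{equation}
The first is due to Ehlich~\cite{Ehlich} and Wojtas~\cite{Wojtas}, and the
second to Armario and Frau~\cite{AF}. The right sides are $\Phi_n(1)$ and the
leading coefficient of $\Phi_n$. Without the skew condition, the first bound is
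attained infinitely often~\cite{KKS}. With it, equality requires $2n-3$ to be a
square. Orrick found examples for $n=6,14,26,42$, and Greaves and
Suda~\cite{GS} gave a spectral characterisation, but we know of no infinite
family. The general lower bounds in~\cite{AAFG,KMPRS} come from deleting two
rows and columns of a skew-Hadamard matrix, and are smaller
than~\eqref{eq:EW} by a factor of order $n$. Bordering reduces the loss to a
constant factor. Our aim is to remove it.

For $n\equiv1\pmod4$, the natural candidate is a skew conference matrix of
order $n-1$ with one row and column added skew-symmetrically. Every such border
gives the determinant
\[\Psi_n(\ve):=(1+(2n-3)\ve^2)\,(1+(n-2)\ve^2)^{(n-3)/2}.\]
This is optimal for $n=5$ and $\ve\le1/3$, see~\cite[\S4.1]{BOS}. The first
coefficient of $\det(I-\ve S)$ that depends on $S$ is that of $\ve^4$. It
equals $\binom n4+8\delta(S)$, where $\delta(S)$ is the number of
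\emph{diamonds}: sets of four vertices in which one vertex dominates, or is
dominated by, a $3$-cycle. Belkouche, Boussa\"iri, Lakhlifi and
Zaidi~\cite{BBLZ} determined the maximum of $\delta(S)$ for
$n\not\equiv1\pmod4$, assuming that skew-Hadamard matrices exist. For
$n\equiv1\pmod4$ they conjectured~\cite[Conj.~17]{BBLZ} that
\begin{equation}\label{eq:conj}
\delta(S)\le\tfrac1{96}(n+3)(n-1)(n-2)(n-3),
\end{equation}
which is the value given by bordering.

In \S\ref{sec:upper} we check that the classical argument gives the upper bound
$\Phi_n(\ve)$. Our main result is Theorem~\ref{thm:main} in \S\ref{sec:lower}.
It starts from a small skew-symmetric ``seed'', which may have many zero
entries, and produces large Seidel matrices. After scaling, their singular
values are close to those of the seed, together with many copies of $1$.

A seed of order $8$ shows that $\Phi_n(\ve)$, and both bounds
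in~\eqref{eq:EW}, are asymptotically attained for infinitely many $n$
(Corollary~\ref{cor:two}). A seed of order $24$ shows that~\eqref{eq:conj}
fails for infinitely many $n$, and that $\Psi_n(\ve)$ is not optimal for these
$n$ and small $\ve$ (Corollary~\ref{cor:one}).

The orders that we obtain are large and form a sparse set, although the ratio
of consecutive ones tends to $1$. We do not obtain exact equality
in~\eqref{eq:EW}, and we do not determine the best-possible bound for
$n\equiv1\pmod4$.

The construction uses several known ideas. These are Paley's
matrices~\cite{Paley}, amicable Hadamard matrices~\cite{Wallis}, the product
$Q\otimes Q+I\otimes J-J\otimes I$ from the theory of conference
matrices~\cite{GoeS,Turyn}, and a block replacement related to the switching of
Hadamard matrices~\cite{Orrick}.

\section{Notation and definitions}\label{sec:notation}

The all-ones vector is $e$, the unit vectors are $e_i$, and $J=ee^T$. A
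\emph{sign} matrix or vector has all entries $\pm1$. The spectral and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $[A,B]=AB-BA$ and
$\{A,B\}=AB+BA$, and put
\[X=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
Y=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\quad
Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\]
These three matrices anticommute in pairs.

For a prime $q\equiv3\pmod4$, let $\chi$ be the quadratic character of $\F_q$.
Let $Q$ have entries $q_{ij}=\chi(j-i)$, and let $R$ be the permutation matrix
of $i\mapsto-i$. Then
\[Q^T=-Q,\quad Q^2=J-qI,\quad Qe=0,\quad RQ=-QR.\]

An \emph{amicable pair} $(C,K)$ of order $h$ consists of a Seidel matrix $C$
with $C^2=-(h-1)I$ and a symmetric Hadamard matrix $K$ with $\{C,K\}=0$.
Examples are $(Z,X)$, $(Z,Y)$, and the \emph{Paley pair}
\[C=\begin{pmatrix}0&e^T\\-e&Q\end{pmatrix},\qquad
K=(I+C)\begin{pmatrix}-1&0\\0&R\end{pmatrix},\]
indexed by $\{\infty\}\cup\F_q$. The \emph{product} of amicable pairs $(C,K)$
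and $(C',K')$ is the amicable pair $(C\otimes K'+I\otimes C',\,K\otimes K')$.

Let $(C_0,K_0)$ be an amicable pair of order $h\ge4$, so $4\mid h$. Put $m=2h$
and $G=C_0\otimes X$. The nonzero entries of $G$ define a graph $\mathcal G$,
namely the complete graph on $m$ vertices with a perfect matching removed. Let
$\Gamma$ be a subgraph of $\mathcal G$ whose degrees are all even and whose
number of edges is divisible by $h$. Let $L_0$ agree with $2G$ on the edges of
$\Gamma$ and vanish elsewhere. Let $U_0$ be any $m\times c_0$ sign matrix, where
$c_0\le m$. We call $(L_0,U_0)$ a \emph{seed of order $m$}, and write
\[M_0=\begin{pmatrix}L_0&U_0\\-U_0^T&0\end{pmatrix}.\]
Constants implied by $O(\cdot)$ depend only on the seed.

\section{Upper bounds}\label{sec:upper}

The following is a direct adaptation of the Ehlich--Wojtas argument.

\begin{theorem}\label{thm:upper}
Let $n\equiv2\pmod4$, $n\ge6$, and let $E\in\R^{n\times n}$ have zero diagonal
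and $|e_{ij}|\le\ve$. If $E$ is skew-symmetric, or if $1/\ve$ is an odd integer,
then $\det(I-E)\le\Phi_n(\ve)$.
\end{theorem}
\begin{proof}
In the skew case $\det(I-E)$ is the sum of the squares of the principal
Pfaffians of $E$, so it is convex in each independent entry. In the other case
it is affine in each entry. Thus we may assume that $E=\ve S$, where
$s_{ij}=\pm1$ for $i\ne j$. Put $x=1/\ve$ and $A=(xI-S)(xI-S)^T$. We may assume
that $A$ is nonsingular. Its diagonal entries are $g=x^2+n-1$.

Vectors $u,v$ with odd entries satisfy $u^Tv\equiv e^Tu+e^Tv-n\pmod4$. If $x$
is odd, divide the rows of $xI-S$ into two classes according to their (even)
sums mod $4$. Then $a_{ij}\equiv2\pmod4$ within each class. In the skew case
the off-diagonal entries of $A$ do not depend on $x$, so we may use the classes
for $x=1$.

Wojtas~\cite{Wojtas} (see also~\cite[Thm.~8]{BEHO}) showed that a positive
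definite matrix of order $s$, with diagonal entries $g$ and other entries of
modulus at least $2$, has determinant at most $(g-2+2s)(g-2)^{s-1}$. By
Fischer's inequality and the arithmetic-geometric mean inequality,
$\det(A)\le(g-2+n)^2(g-2)^{n-2}$. This is the stated bound.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We state a general theorem, apply it to two seeds in \S\ref{subsec:small}, and
prove it in \S\S\ref{subsec:lemmas}--\ref{subsec:proof}.

\begin{theorem}\label{thm:main}
Given a seed, let $\omega_1,\ldots,\omega_{m+c_0}$ be the eigenvalues of
$M_0^TM_0/m$, and put $\omega_j=1$ for $j>m+c_0$. There is an infinite sequence
of orders $n\equiv c_0\pmod4$, with consecutive ratios tending to $1$, having
the following property. For each such $n$ there is a Seidel matrix $S$ of order
$n$ for which the eigenvalues of $S^TS$ are $(n-1)(\omega_j+\theta_j)$,
$1\le j\le n$, where
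\[\sum_{j=1}^n\theta_j^2=O(n^{-1/10}),\qquad
\theta_j=O(n^{-1/10})\ \text{ for }j\le m+c_0.\]
\end{theorem}

\subsection{Small examples}\label{subsec:small}

In both examples $(C_0,K_0)$ is a Paley pair. The two rows of $G$ arising from
row $i$ of $C_0$ are labelled $i$ and $i^*$. Thus an entry of $G$ is the
corresponding entry of $C_0$, negated if both labels are starred. To
\emph{negate} a label is to negate that row and column of $M_0$, which does not
change the $\omega_j$. We describe $L_0$ and $U_0$ after such negations. Let
$P_s$ be the cyclic shift of order $s$, with ones in positions $(i,i+1)$.

\medskip\noindent\textbf{Order $8$.}
Use the Paley pair over $\F_3$, and let $\Gamma$ be the cycle
\[\infty,\ 0^*,\ 1,\ 2,\ \infty^*,\ 2^*,\ 1^*,\ 0.\]
After negating $\infty^*$ and $0$ we have $L_0=2(P_8-P_8^{-1})$. The eigenvalues
of $L_0^TL_0$ are $16,16,8,8,8,8,0,0$. The kernel is spanned by $e$ and the
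alternating sign vector, which we take as the columns of $U_0$. Then $c_0=2$,
two of the $\omega_j$ equal $2$, and all the others equal $1$.

\medskip\noindent\textbf{Order $24$.}
Use the Paley pair over $\F_{11}$, where the nonzero squares are $1,3,4,5,9$.
The graph $\Gamma$ is $4$-regular, so it has $48$ edges. It has three
components.
\begin{enumerate}
\item Join the $i$-th of $0,1,3,4,2$ to the $j$-th of $8^*,1^*,3^*,7^*,6$
whenever $i\ne j$. Negate $8^*,3^*,6$. This $5\times5$ block of $L_0/2$ becomes
the symmetric circulant with first row $(0,1,-1,-1,1)$, whose square is $5I-J$.
The component contributes eigenvalues $5$ (eight times) and $0$ (twice) to
$L_0^TL_0/4$.
\item Arrange $\infty,6^*,8,0^*,\infty^*,4^*,7,2^*$ cyclically, and join labels
at distance $1$ or $2$. Negate $8,0^*,\infty^*,2^*$. The block of $L_0/2$ becomes
\[(P_8-P_8^{-1})-\diag(1,-1,\ldots,1,-1)\,(P_8^2-P_8^{-2}).\]
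The two terms anticommute, so the eigenvalues contributed are
$4\sin^2(j\pi/4)+4\sin^2(j\pi/2)$, that is, $6,6,6,6,4,4,0,0$.
\item Take all edges of $\mathcal G$ on $5,5^*,10,10^*,9,9^*$, and negate
$9,9^*$. The block becomes $(P_3-P_3^{-1})\otimes X$, and contributes
$6,6,6,6,0,0$.
\end{enumerate}
The kernel of $L_0$ is spanned by the indicator vectors of six classes: the two
sides in~1, the two parity classes in~2, and the starred and unstarred labels
in~3. Their sizes are $(m_1,\ldots,m_6)=(5,5,4,4,3,3)$. Take $c_0=5$, and let
every row of $U_0$ in class $i$ be $u_i^T$, where
\[u_i=e-2e_i\quad(1\le i\le5),\qquad u_6=(-1,-1,-1,1,1)^T.\]
Distinct $u_i$ have inner product $1$, except that $u_4^Tu_6=u_5^Tu_6=-3$. Hence
\[\|U_0^TU_0\|_F^2=\sum_{i,j}m_im_j(u_i^Tu_j)^2
=24^2+24\cdot100+16\cdot3\cdot7=3312,\]
and $\|U_0^TU_0/24-I\|_F^2=3312/576-5=3/4$. Since $L_0U_0=0$, the eigenvalues of
$M_0^TM_0$ are the $18$ nonzero eigenvalues of $L_0^TL_0$, the eigenvalues of
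$U_0^TU_0$ taken twice, and one zero. Thus
\begin{equation}\label{eq:5318}
\sum_j(\omega_j-1)^2=\frac8{36}+\frac29+2\cdot\frac34+1=\frac{53}{18}<3.
\end{equation}

To pass to determinants, write the eigenvalues of $S^TS$ as $(n-1)(1+\zeta_j)$,
and put $\tau=(n-1)\ve^2/(1+(n-1)\ve^2)$. For a Seidel matrix we have
$\sum\zeta_j=0$ and $\det(I-\ve S)>0$, so
\begin{equation}\label{eq:log}
2\log\frac{\det(I-\ve S)}{(1+(n-1)\ve^2)^{n/2}}
=\sum_j\bigl(\log(1+\tau\zeta_j)-\tau\zeta_j\bigr).
\end{equation}

\begin{corollary}\label{cor:two}
For infinitely many $n\equiv2\pmod4$ there is a Seidel matrix $S$ of order $n$
such that, uniformly for $\ve>0$,
\[\det(I-\ve S)\ge\bigl(1-O(n^{-1/10})\bigr)\,\Phi_n(\ve).\]
In particular, $S$ attains both bounds in~\eqref{eq:EW} to within a factor
$1-O(n^{-1/10})$.
\end{corollary}
\begin{proof}
Use the seed of order $8$. Two of the $\zeta_j$ are $1+O(n^{-1/10})$, and the
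squares of the others have sum $O(n^{-1/10})$. Thus~\eqref{eq:log} equals
$2(\log(1+\tau)-\tau)+O(n^{-1/10})$, uniformly for $0\le\tau\le1$. The function
$\Phi_n$ satisfies~\eqref{eq:log} with two $\zeta_j$ equal to $(n-2)/(n-1)$ and
the others equal to $-2/(n-1)$, so it obeys the same estimate. For the last
assertion, take $\ve=1$ and $\ve\to\infty$.
\end{proof}

\begin{corollary}\label{cor:one}
There is a constant $\eta>0$ with the following property. For infinitely many
$n\equiv1\pmod4$ there is a Seidel matrix $S$ of order $n$ such that
\[\delta(S)=\tfrac1{96}(n+3)(n-1)(n-2)(n-3)+\tfrac1{576}n^2+O(n^{19/10})\]
and $\det(I-\ve S)>\Psi_n(\ve)$ for $0<\ve\le\eta/\sqrt n$. In particular, the
conjectured inequality~\eqref{eq:conj} is false.
\end{corollary}
\begin{proof}
Use the seed of order $24$. By~\eqref{eq:5318},
$\sum\zeta_j^2=53/18+O(n^{-1/10})$. By \cite[Prop.~3]{BBLZ},
\[\delta(S)=\tfrac1{96}n^2(n-1)(n-2)-\tfrac1{32}\|S^TS-(n-1)I\|_F^2.\]
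The squared norm is $(n-1)^2\sum\zeta_j^2$, whereas equality in~\eqref{eq:conj}
corresponds to the value $3(n-1)(n-2)$. This proves the first assertion.

For small $\tau$, the right side of~\eqref{eq:log} is
$-\frac12\tau^2\sum\zeta_j^2+O(\tau^3)$. The function $\Psi_n$
satisfies~\eqref{eq:log} with the eigenvalues $0$, $2n-3$ (twice) and $n-2$
($n-3$ times), for which $\sum\zeta_j^2=3+O(1/n)$. Since $\tau\le n\ve^2$, the
second assertion follows.
\end{proof}

\subsection{Enlarging the seed}\label{subsec:lemmas}

The proof of Theorem~\ref{thm:main} has two stages. In this subsection we
replace $L_0$ by a large sparse matrix $L$ with the same exceptional singular
values, up to scale. In \S\ref{subsec:proof} we build a Seidel matrix whose
block row sums are close to a multiple of $L$.

A \emph{star} consists of a centre and $m/4$ of its neighbours in $\mathcal G$
(the leaves), together with a sign $\pm1$. We regard it as the signed sum of its
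edges. A \emph{round} is a list of four stars whose leaf sets partition the
vertex set.

\begin{lemma}\label{lem:stars}
$\Gamma$ is the sum of a list of rounds in which all vertices occur equally
often as centres.
\end{lemma}
\begin{proof}
Call two rounds with the same list of centres a \emph{double round}, and let
$\mathcal A$ be the group generated by the sums of double rounds. Any $m/4$
vertices have a common neighbour, so any partition into four equal parts gives
a round.

Let $i,x,j,y$ be a $4$-cycle of $\mathcal G$. The vertices $i,j$ have at least
$m-4\ge m/2$ common neighbours. Hence some round has a star with centre $i$ and
leaf $x$, and a star with centre $j$ and leaf $y$. Pair it with the round
obtained by exchanging the leaves $x,y$ and reversing all signs. This shows that
$(ix-iy)\pm(jy-jx)\in\mathcal A$, so $2(ix-iy)\in\mathcal A$. Any two adjacent
edges lie on a $4$-cycle. Thus $\mathcal A$ contains twice every integer
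combination of edges with total weight zero.

Pairing a round with itself, with three signs reversed, gives twice a star,
which has weight $\pm h$. Subtracting a multiple of this from $\Gamma$, we get
$\Gamma'\equiv\Gamma\pmod2$ of weight zero. Every cycle of length at least $5$
in $\mathcal G$ has a chord, so $\Gamma$ is a sum mod $2$ of triangles and
$4$-cycles. The number of triangles is even, because $\Gamma$ has an even number
of edges. Any triangle can be changed into any other one vertex at a time, and
each step adds a $4$-cycle. So $\Gamma'$ is a sum of $4$-cycles mod $2$. By the
previous paragraph $\Gamma'\in\mathcal A$, and hence $\Gamma\in\mathcal A$.

Finally, let $\pi$ be an automorphism of $\mathcal G$ that permutes the vertices
cyclically. For each double round used, with first round $\rho$, append
$\pi^i\rho$ and its negative for $1\le i<m$. This equalises the centres without
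changing the sum.
\end{proof}

Fix such a list, with $t$ stars. Let star $s$ have centre $i_s$ and sign
$\sigma_s$. Let $b_s\in\R^m$ agree with row $i_s$ of $G$ on the leaves and
vanish elsewhere. Then
\begin{equation}\label{eq:L0}
L_0=2\sum_s\sigma_s(e_{i_s}b_s^T-b_se_{i_s}^T).
\end{equation}

Let $k$ be large and even, and put
\[r=2^k,\qquad a=mr^2,\qquad\Omega=\F_2^k\times\F_2^k.\]
For $z=(x,y)\in\Omega$ put $\bar z=(y,x)$. For a function $f$ on $\Omega$, let
$\langle f\rangle$ be the matrix with entries $f(z+\bar z')$. The matrices
$\langle f\rangle$ with $f(\bar z)=f(z)$ are symmetric and commute with one
another. One of them is
\[N=\langle(-1)^{x\cdot y}\rangle=K_4^{\otimes k},\qquad
K_4=\diag(1,1,1,-1)\,(X\otimes X)\,\diag(1,1,1,-1).\]
Note that $K_4$ belongs to an amicable pair, since $X\otimes X$ does.

Every finite field of characteristic $2$ has a basis that is orthonormal for the
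trace form~\cite{SL}. Hence we may identify $\F_2^k$ with $(\F_{2^{k/2}})^2$ in
such a way that $(\alpha,\beta)\cdot(\alpha',\beta')={\rm Tr}(\alpha\alpha'+\beta\beta')$.
For $x=(\alpha,\beta)$ put $x^\dagger=(\beta,\alpha)$, so
$x\cdot\mu x^\dagger=0$ for every scalar $\mu$. Choose nonzero scalars $\mu_s$
such that the $2t$ elements $\mu_s^{\pm1}$ are distinct, and put
\[\ell_s=\{(x,y):y=\mu_sx^\dagger\},\qquad
\bar\ell_s=\{(x,y):y=\mu_s^{-1}x^\dagger\}.\]
These $2t$ subspaces are pairwise complementary, and $z\mapsto\bar z$ exchanges
$\ell_s$ and $\bar\ell_s$. Let $N_s=\langle1_{\ell_s}\rangle$, so
$N_s^T=\langle1_{\bar\ell_s}\rangle$. Define matrices of order $a$ by
\[\Delta=2\sum_s\sigma_s\,e_{i_s}b_s^T\otimes N_s,\qquad
L=\Delta-\Delta^T,\qquad H=K_0\otimes Y\otimes N.\]
Thus $H$ is a symmetric Hadamard matrix.

\begin{lemma}\label{lem:border}
There is an $a\times c$ sign matrix $U$, with $c\le a$ and $c\equiv c_0\pmod4$,
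such that
$M=\left(\begin{smallmatrix}L&U\\-U^T&0\end{smallmatrix}\right)$
is orthogonally similar to $rM_0\oplus M_1$, where $M_1^2=-aI$.
\end{lemma}
\begin{proof}
Let $\mathcal X_s$ be the set of the $r-1$ nontrivial characters of $\Omega$
that are trivial on $\ell_s$. Put $\bar\psi(z)=\psi(\bar z)$. The $2t$ sets
$\mathcal X_s,\bar{\mathcal X}_s$ are disjoint. We have $N_se=re$ and
$N_s\bar\psi=r\psi$ for $\psi\in\mathcal X_s$, and $N_s$ annihilates all other
characters.

By~\eqref{eq:L0}, $L$ acts as $rL_0$ on $\R^m\otimes e$. For
$\psi\in\mathcal X_s$ it preserves the plane spanned by $e_{i_s}\otimes\psi$ and
$b_s\otimes\bar\psi$, and there $L^2=-4r^2b_s^Tb_sI=-aI$. It vanishes on the
orthogonal complement $\mathcal K$ of all these subspaces. We have
\[\dim\mathcal K=m(r^2-1)-2t(r-1)\equiv0\pmod4.\]
It suffices to find an orthogonal basis of $\mathcal K$ consisting of sign
vectors. For then these vectors and the columns of $U_0\otimes e$ form a
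suitable $U$.

Now $\mathcal K$ is the orthogonal sum, over nontrivial characters $\psi$, of
spaces $v_\psi^\perp\otimes\psi$. Here $v_\psi=e_{i_s}$ on $\mathcal X_s$,
$v_\psi=b_s$ on $\bar{\mathcal X}_s$, and $v_\psi=0$ otherwise. If $v_\psi=0$,
use the columns of a Hadamard matrix of order $m$. By Lemma~\ref{lem:stars}, the
remaining characters fall into groups $\psi_1,\ldots,\psi_p$, with $p=m$ or
$p=4$, such that the supports of the vectors $v_j=v_{\psi_j}$ partition the $m$
coordinates into equal parts. For each group take the sign vectors
\[\sum_{j=1}^pw_j\,v_j\otimes\psi_{j+i}\qquad(1\le i<p),\]
where subscripts are mod $p$ and $w$ runs over the columns of a Hadamard matrix
of order $p$. If $p=m$, these suffice.

If $p=4$, normalise one column of $K_0$ to $e$ by negating rows. This column and
any other give four columns of $X\otimes K_0$ that span the indicator vectors of
a partition into four equal parts. After permuting and negating rows, they span
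$v_1,\ldots,v_4$. The vectors $u\otimes\psi_j$, where $u$ runs over the other
$m-4$ columns, complete the basis.
\end{proof}

\begin{lemma}\label{lem:trades}
We can write $\Delta=\sum_j\kappa_jD_j$ with $O(1)$ terms, where $\kappa_j=\pm1$,
each $H+D_j$ is a Hadamard matrix, and $\|D_j\|_F^2=O(a^{3/2})$.
\end{lemma}
\begin{proof}
It suffices to treat the term of $\Delta$ belonging to one star $s$. Use the
coordinates $(\xi,\eta)=(x,y+\mu_sx^\dagger)$ of $z$ for rows, and the same
coordinates of $\bar z'$ for columns. Since $x\cdot y=\xi\cdot\eta$, this
reindexing gives $N=W^{\otimes k}$ and $N_s=W_1^{\otimes k}$. Here $W$ and $W_1$
are indexed by $\F_2^2$, with entries $(-1)^{(\xi+\xi')(\eta+\eta')}$ and
$1_{\eta=\eta'}$ respectively. Thus $H=H'\otimes W^{\otimes(k-1)}$, where $H'$
is a Hadamard matrix of order $4m$.

For any Hadamard matrix $H''$ of order $4m$, put
$D=(H''-H')\otimes W_1^{\otimes(k-1)}$. Then $\|D\|_F^2=O(8^k)=O(a^{3/2})$.
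Also $H+D$ is a sign matrix, since $W$ equals $1$ on the support of $W_1$. The
matrix $\Pi=(W_1/2)^{\otimes(k-1)}$ is an orthogonal projection and $WW_1=2W_1$,
so
\[H+D=H'\otimes W^{\otimes(k-1)}(I-\Pi)+H''\otimes W^{\otimes(k-1)}\Pi.\]
It follows that $(H+D)(H+D)^T=aI$.

It remains to write $2e_{i_s}b_s^T\otimes W_1$ as a signed sum of matrices
$H''-H'$. It is a sum of $m/2$ matrices $2uv^T$, where each of $u,v$ has exactly
two nonzero entries, equal to $\pm1$. Permute and negate rows and columns of
$H'$ to obtain $H''$ with $u^TH''v=2$. The matrices $P_u=I-uu^T$ and
$P_v=I-vv^T$ are signed permutation matrices, and
\[2uv^T=H''-P_uH''-H''P_v+P_uH''P_v.\]
These four matrices are Hadamard. The coefficients have sum zero, so we may
subtract $H'$ from each.
\end{proof}

\begin{lemma}\label{lem:aux}
There are a partition of the $a$ indices into blocks of size $8$, symmetric
matrices $B_1,B_2$, and skew-symmetric matrices $B_0,T,F_0,F$, such that:
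\begin{enumerate}
\item[(a)] $B_0,B_1,B_2$ are block diagonal. The blocks of $B_0$ are Seidel
matrices, and those of $B_1,B_2$ are sign matrices.
\item[(b)] $T$, $F$ and $L$ vanish on the diagonal blocks. Elsewhere the entries
of $T$ and $F+L$ are $\pm1$.
\item[(c)] $[H,B_1]=[H,B_2]=[H,F]=\{H,B_0\}=0$.
\item[(d)] $\{T,B_1\}=[T,B_2]=\{T,F_0\}=0$ and $T^2=-(a-8)I$.
\item[(e)] $\|F\|=O(\sqrt a)$ and $\|F-F_0\|_F^2=O(a^{3/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=(1,-1,-1,1)^T$, so $K_4e=2e$ and $K_4v=-2v$. Let $P$ be the matrix of the
permutation $(12)(34)$, so $Pv=-v$. Put
\[K_8=\begin{pmatrix}2I-J&J-2P\\J-2P&J-2I\end{pmatrix}.\]
This is a symmetric Hadamard matrix. It acts as $2Y$ on $\R^2\otimes e$ and as
$2X$ on $\R^2\otimes v$. Let $(C_8,Y\otimes K_4)$ be an amicable pair. Let
$(C,K)$ be the product of $(C_0,K_0)$ with an amicable pair
$(C',K_4^{\otimes(k-1)})$. Reordering the tensor factors, we have
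$H=K\otimes Y\otimes K_4$. The last two factors give the blocks. Define
\begin{align*}
B_0&=I\otimes C_8,&B_1&=I\otimes Y\otimes vv^T,&B_2&=I\otimes Y\otimes J,\\
T&=C\otimes K_8,&F_0&=C\otimes X\otimes J.
\end{align*}
Now (a) is clear, and (c) and (d) follow from $\{C,K\}=\{X,Y\}=0$ and the action
of $K_8$, with $F_0$ in place of $F$ in (c).

In the original order of the factors, $F_0=G\otimes\langle f_0\rangle+F_1$. Here
$f_0=(-1)^{x_1y_1+\cdots+x_{k-1}y_{k-1}}$, and $F_1$ is supported where the entry
of $G$ is zero. Define
\[f(w)=\begin{cases}-1&\text{if }w=0,\\
-\sigma_s&\text{if }0\ne w\in\ell_s\cup\bar\ell_s,\\
f_0(w)&\text{otherwise,}\end{cases}
\qquad F=G\otimes\langle f\rangle+F_1.\]
The entry of $L$ in position $((i,z),(j,z'))$ is either $0$ or
$-2g_{ij}f(z+\bar z')$. For $z+\bar z'=0$ this follows from~\eqref{eq:L0}, and
otherwise at most one star contributes. This proves (b).

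Since $G$ commutes with $K_0\otimes Y$ and $\langle f-f_0\rangle$ commutes with
$N$, we have $[H,F-F_0]=0$. Finally, $\|F_0\|=O(\sqrt a)$, and each row and
column of $F-F_0$ has $O(r)$ nonzero entries, all equal to $\pm2$. This
gives~(e).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Let $q\equiv3\pmod4$ be a prime with $a^{3/4}\le q\le33a^{3/4}$. Put $d=aq^2$
and $n=d+c$. Then $n\equiv c_0\pmod4$ and $n\asymp a^{5/2}$. Replacing $k$ by
$k+2$ multiplies $a^{5/2}$ by $32^2$. Hence, by the prime number theorem for
arithmetic progressions, consecutive ratios of these orders tend to $1$.

\medskip\noindent\textbf{The matrix.}
For $\lambda\in\F_q\setminus\{0\}$, let $\Lambda_\lambda$ be the
$\{0,1\}$-matrix indexed by $\F_q^2$ with a one in position $((x,y),(x',y'))$
precisely when $y+y'=\lambda(x-x')$. Counting intersections of lines gives
\begin{gather}
\Lambda_\lambda^T=\Lambda_{-\lambda},\qquad
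\sum_\lambda\chi(\lambda)\Lambda_\lambda=Q\otimes QR,\label{eq:lam1}\\
\Lambda_\lambda(I\otimes J)=\Lambda_\lambda(J\otimes I)
=\Lambda_\lambda\Lambda_\mu^T=J\otimes J\quad(\mu\ne\lambda),\label{eq:lam2}\\
\sum_\lambda\Lambda_\lambda\Lambda_\lambda^T
=q\,(J-I)\otimes(J-I)+q(q-1)I.\label{eq:lam3}
\end{gather}
For each term of Lemma~\ref{lem:trades} choose $\lambda_j$ with
$\chi(\lambda_j)=\kappa_j$, in such a way that the elements $\pm\lambda_j$ are
all distinct. Put $H_{\lambda_j}=H+D_j$ and $H_{-\lambda_j}=H+D_j^T$, and put
$H_\lambda=H$ for all other $\lambda$. Every $H_\lambda$ is a Hadamard matrix,
$H_{-\lambda}=H_\lambda^T$, and $\sum_\lambda\chi(\lambda)H_\lambda=L$. Define
\begin{align*}
\Theta&=\sum_\lambda\chi(\lambda)\,H_\lambda\otimes\Lambda_\lambda,\\
\Xi&=B_0\otimes I\otimes I+B_1\otimes Q\otimes R+B_2\otimes I\otimes Q
+F\otimes I\otimes R,\\
S_1&=\Theta+\Xi+T\otimes(I\otimes J-J\otimes R).
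\end{align*}
These matrices are skew-symmetric. By Lemma~\ref{lem:aux}(a),(b), the entry of
$S_1$ in position $((i,x,y),(j,x',y'))$ is as follows, where $u=x-x'$ and
$w=y+y'$.
\[\begin{array}{c|c|c}
&i,j\text{ in the same block}&i,j\text{ in different blocks}\\\hline
u\ne0,\ w\ne0&\chi(w/u)(H_{w/u})_{ij}&\chi(w/u)(H_{w/u})_{ij}\\
u\ne0,\ w=0&(B_1)_{ij}\,\chi(x'-x)&-t_{ij}\\
u=0,\ w\ne0&(B_2)_{ij}\,\chi(y'-y)+(B_0)_{ij}1_{y=y'}&t_{ij}\\
u=0,\ w=0&(B_2)_{ij}\,\chi(y'-y)+(B_0)_{ij}1_{y=y'}&(F+L)_{ij}
\end{array}\]
Thus $S_1$ is a Seidel matrix of order $d$. By taking products there is an
amicable pair of order $a$. Let $S_2$ be a principal submatrix of order $c$ of
its Seidel matrix, so $\|S_2\|\le\sqrt a$. Our Seidel matrix of order $n$ is
\[S=\begin{pmatrix}S_1&U\otimes e\otimes e\\
-(U\otimes e\otimes e)^T&S_2\end{pmatrix}.\]

\medskip\noindent\textbf{The singular values.}
Let $V=e^\perp\subset\R^q$. By~\eqref{eq:lam2} and skew-symmetry, $S$ preserves
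each of the four mutually orthogonal subspaces
\[\R^a\otimes V\otimes V,\quad\R^a\otimes V\otimes e,\quad
\R^a\otimes e\otimes V,\quad(\R^a\otimes e\otimes e)\oplus\R^c.\]
We treat them in turn, using $\|\Xi\|=O(\sqrt q+\sqrt a)=O(\sqrt a)$.

On the first subspace $S=\Theta+\Xi$, and $\Theta^2=-dI$ by~\eqref{eq:lam2}
and~\eqref{eq:lam3}. By~\eqref{eq:lam1} and Lemma~\ref{lem:trades},
\[\Theta=H\otimes Q\otimes QR+\Theta',\qquad\|\Theta'\|_F^2=O(a^{3/2}q^3).\]
Since $QR$ anticommutes with both $Q$ and $R$, Lemma~\ref{lem:aux}(c) shows that
$H\otimes Q\otimes QR$ anticommutes with each term of $\Xi$. Hence
$S^2+dI=\{\Theta',\Xi\}+\Xi^2$ on this subspace. Its squared Frobenius norm is
\begin{equation}\label{eq:err1}
O(a^{5/2}q^3+a^3q^2).
\end{equation}

Identify each of the second and third subspaces with $\R^a\otimes V$. On them
$S=qT'+\Xi$, where respectively
\begin{align*}
T'&=T\otimes I,&\Xi&=B_0\otimes I+B_1\otimes Q+F\otimes I;\\
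T'&=-T\otimes R,&\Xi&=B_0\otimes I+B_2\otimes Q+F\otimes R.
\end{align*}
By Lemma~\ref{lem:aux}(d), $S^2+dI=8q^2I+q\{T',\Xi\}+\Xi^2$, and only $B_0$ and
$F-F_0$ contribute to the anticommutator. The dimension is less than $aq$, so by
Lemma~\ref{lem:aux}(e) the squared Frobenius norm is
\begin{equation}\label{eq:err2}
O(aq^5+a^{5/2}q^3+a^3q).
\end{equation}
Write the eigenvalues of $S^TS=-S^2$ on the first three subspaces as
$d(1+\theta_j)$. Dividing~\eqref{eq:err1} and~\eqref{eq:err2} by $d^2=a^2q^4$,
we get
\[\sum\theta_j^2=O\bigl(q/a+\sqrt a/q\bigr)=O(a^{-1/4}).\]

On the fourth subspace, in the natural orthonormal basis,
\[S=qM+\diag(B_0+F,\,S_2).\]
The last term has norm $O(\sqrt a)$, so it changes each singular value by
$O(\sqrt a)=O(\sqrt d/q)$. By Lemma~\ref{lem:border}, the squared singular values
of $qM$ are $d\omega_1,\ldots,d\omega_{a+c}$. Hence the eigenvalues of $S^TS$ on
this subspace are $d(\omega_j+\theta_j)$ with $\theta_j=O(1/q)$. There are at
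most $2a$ of them, so they contribute $O(a/q^2)$ to $\sum\theta_j^2$.

Finally, $n-1=d(1+O(q^{-2}))$. Normalising by $n-1$ instead of $d$ changes each
$\theta_j$ by $O(q^{-2})$, and the squares of these changes have sum
$O(a/q^2)$. Since $a^{-1/4}\asymp n^{-1/10}$, the theorem follows.\qed

\end{document}
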